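# A Sharp Large-Degree Threshold for the One-Sided Bipartite Hardcore Model without Four-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the hardcore model on bipartite graphs with fugacity $\lambda$ on the left, fugacity $\alpha$ on the right, and a degree bound $\Delta$ on the left only. Chen, Liu and Yin (FOCS 2023) found a uniqueness curve for this model by allowing fractional right degrees. We determine how far their curve can be exceeded on actual graphs, for fixed $\lambda$ and $\alpha=c/\Delta$ with $\Delta$ large.

We give an explicit threshold $c_*(\lambda)$ that meets their curve exactly at integer right degrees. For $c>c_*(\lambda)$, approximating the partition function is #BIS-hard and the Glauber dynamics can mix exponentially slowly, even without four-cycles. For $c<c_*(\lambda)$, the one-sided Glauber dynamics mixes rapidly on every graph without four-cycles. On general graphs the threshold is also sharp for $\lambda\ge \mathrm e^2$, where $c_*=2+\log\lambda$, and it is sharp within a factor $1.07$ for all other $\lambda$.

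Outside a discrete set of $\lambda$, every biregular tree remains unique slightly above $c_*$. If also $\lambda<\mathrm e^2$, an irregular tree is already non-unique below $c_*$.

## 1 Introduction

Let $G=((L,R),E)$ be a bipartite graph in which every vertex of $L$ has degree at most $\Delta$. The hardcore distribution $\mu$ gives an independent set $I$ the weight $\lambda^{|I\cap L|}\alpha^{|I\cap R|}$, and the partition function $Z_G$ is the total weight. Approximating $Z_G$ is a weighted form of #BIS, the problem of counting independent sets in bipartite graphs [DGGJ04].

For $\lambda=\alpha$, Chen, Liu and Yin [CLY23] showed that the bound on $L$ alone permits efficient sampling up to the uniqueness threshold of the $\Delta$-regular tree. This range is optimal unless #BIS has an FPRAS [CGG+16]. For unequal fugacities they found the uniqueness curve

$$\lambda=\frac{w^d(d+1)^{d+1}}{(dw-1)^{d+1}},\qquad \alpha=\frac{d^w(w+1)^{w+1}}{(dw-1)^{w+1}},\qquad d=\Delta-1. \tag{1}$$

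Here $w$ is the branching number on the right, and it ranges over the *reals*. Their proof that (1) is optimal uses these fractional degrees, which no graph has. So how far beyond (1) can an algorithm go?

There are two natural guesses: until some biregular tree becomes non-unique, or until some tree of any shape does. We study the question for large $\Delta$, and on graphs without four-cycles both guesses turn out to be wrong.

**A lower bound from mixed degrees:** We prove hardness above an explicit curve. The hard graphs mix two consecutive right degrees in a particular proportion. They are hard at parameters where all biregular trees are unique.

**Rapid mixing up to the lower bound:** The same curve is attained on all graphs without four-cycles. For $\lambda\ge\mathrm e^2$ it is attained on all graphs.

**Non-uniqueness without hardness:** For almost every $\lambda<\mathrm e^2$, the tractable regime includes parameters at which an irregular tree has several Gibbs measures. No analysis based on strong spatial mixing can therefore reach the threshold.

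## 2 Main results and technical overview

Write $J:=\log(1+\alpha)$. We measure the degree by $\Delta J$, which is $(1+o(1))\Delta\alpha$ as $\alpha\to0$. As $d\to\infty$, the curve (1) becomes $\Delta J=c_{\rm f}(\lambda)$, where

$$\lambda=\frac{\mathrm e^{1+1/w}}{w},\qquad c_{\rm f}(\lambda)=\Big(1+\frac1w\Big)^{w+1}\qquad(w>0).$$

Call $\lambda$ *integral* if this $w$ is an integer. The largest integral value is $\mathrm e^2$.

**Definition 1.** For $\lambda>\mathrm e^2$, let $c_*(\lambda)=2+\log\lambda$. For $\lambda\le\mathrm e^2$, define $c_*$ by

$$\lambda=\frac1w\exp\Big(\frac{(k+1)^2-\theta^2}{k(k+1)}\Big),\qquad c_*(\lambda)=\Big(1+\frac1w\Big)^{k+1}\Big(1+\frac{\theta(k+1-\theta)}{k(k+1)}\Big),$$

where $w=k+\theta$, $k\ge1$ is an integer and $0\le\theta<1$. The first expression decreases continuously from $\mathrm e^2$ to $0$, so it determines $w$.

The *one-sided Glauber dynamics* is the Glauber dynamics for the marginal $\mu_L$. Our main result is the following lower bound.

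**Theorem 2.** For every rational $\lambda>0$ and every $c>c_*(\lambda)$, there is $\alpha_0>0$ with the following property. Fix a rational $\alpha\in(0,\alpha_0]$ and $\Delta$ with $\Delta J\ge c$. On bipartite graphs with left degree at most $\Delta$ and no four-cycles:

1. approximating $Z_G$ is #BIS-hard under approximation-preserving reductions;
2. for infinitely many $n$, there is an $n$-vertex graph on which both the standard and the one-sided Glauber dynamics have mixing time $\mathrm e^{\Omega(n)}$.

The constant $c_*$ cannot be lowered.

**Theorem 3.** For every $\lambda>0$ and $0<c<c_*(\lambda)$ there are $\varepsilon,C>0$ with the following property. Let $G$ have left degree at most $\Delta$, where $\Delta J\le c$. Suppose that either

- (a) any two left vertices have at most $\varepsilon/J$ common neighbors, or
- (b) $\lambda\ge\mathrm e^2$ or $c<c_{\rm f}(\lambda)$.

Then the one-sided Glauber dynamics has spectral gap at least $1/(C|L|)$ and mixing time $O(|L|^2)$. For rational fugacities, $Z_G$ has an FPRAS on these graphs.

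Condition (a) holds for every graph without four-cycles once $\alpha\le\varepsilon$. The two curves compare as follows.

**Proposition 4.** We have $c_{\rm f}\le c_*$, with equality exactly at integral $\lambda$. For $\lambda\le\mathrm e^2$ we have $c_*\le\mathrm e^{1/16}c_{\rm f}$. As $\lambda\to\infty$, $c_*-c_{\rm f}\to2$.

Thus, as $\alpha\to0$, the transition from an FPRAS to #BIS-hardness occurs at the following values of $\Delta\alpha$.

| left fugacity | no four-cycles | all graphs |
|---|---|---|
| $\lambda\ge \mathrm e^2$, or $\lambda$ integral | $c_*$ | $c_*$ |
| all other $\lambda$ | $c_*$ | between $c_{\rm f}$ and $c_*<1.07\,c_{\rm f}$ |

Finally, we separate $c_*$ from both tree thresholds.

**Theorem 5.** Let $\lambda$ be non-integral.

1. There is $c>c_*(\lambda)$ such that, for all small $\alpha$, every biregular tree with left degree at most $c/J$ has a unique Gibbs measure.
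2. If $\lambda<\mathrm e^2$, there is $c<c_*(\lambda)$ such that, for all small $\alpha$, some tree with left degree at most $c/J$ has more than one Gibbs measure.

### 2.1 Why finite graphs differ from trees

A right vertex acts as a hyperedge on $L$. In a rooted tree, the parent of a hyperedge can be tuned separately from its children. In a finite graph all its members are treated alike, so stability is governed by a symmetric quadratic form. Lemma 9 bounds this form one hyperedge at a time. The bound is tight for two consecutive hyperedge sizes at once, and mixing these sizes gives $c_*$.

### 2.2 From stability to hardness and mixing

Above $c_*$, a random hypergraph with this mixture has coexisting phases. Right vertices of high degree implement arbitrarily weak interactions, so we can join two such gadgets by very many weak edges. Their effect depends only on the densities of the gadgets. This removes the usual need for nearly independent terminals.

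Below $c_*$, a Poincaré inequality forces the marginals to approximate a mean-field fixpoint. Stability then gives a covariance bound independent of the assumed Poincaré constant. The field dynamics turns that bound back into a Poincaré inequality, and a continuity argument completes the proof.

## 3 Related works and discussions

**One-sided degree bounds.** This line of work began with Liu and Lu [LL15]. The mixing bounds of [CLY23] were improved by Chen and Feng [CF25] for balanced degrees, and by Feng and Yang [FY25] from an extremal start. Both results concern equal fugacities in the uniqueness regime. Algorithms beyond uniqueness are known for random or expanding regular bipartite graphs [KOT26, NP26]. Theorem 3 assumes neither regularity nor expansion. Although #BIS now has a subexponential algorithm [LY26], no FPRAS is known. The second part of Theorem 2 is unconditional.

**Integrality gaps.** The closest earlier work on our question is by Guo and Lu [GL18], for ferromagnetic two-spin systems. They showed by examples, including an irregular tree, that neither their fractional threshold nor its integer version is exact for correlation decay. They also suggested trying gadgets with uneven degrees. Their setting is related to $\Delta=2$, whereas we treat large $\Delta$.

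**Borrowed ideas.** Phase gadgets come from [DFJ02, Sly10, CGG+16], tuning to a first-order transition from [GJ12], and implementing fields by trees from [LLZ14]. Lemma 13 uses a continuous form of Weitz's recursion [Wei06], in the spirit of [MP23]. Its second potential corresponds to that of [LL15, CLY23]. Fixpoint approximation of marginals in the absence of short cycles appears in [EHŠVY19], and approximate inverses of influence matrices appear in [CYYZ24]. For small variables, Lemma 9 reduces to the inequality behind Bollobás's bound on triangle densities [Bol76].

**What remains open.** We do not know whether condition (a) can be dropped for non-integral $\lambda<\mathrm e^2$ and $c_{\rm f}\le c<c_*$. We also do not determine the threshold for a fixed $\Delta$.

## 4 Organization of the paper

Section 5 sets up notation and states two cited tools. Section 6 analyzes $c_*$ and proves Proposition 4. Sections 7, 8 and 9 prove Theorems 2, 3 and 5, respectively.

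## 5 Preliminaries

### 5.1 Notations and conventions

For $z\in\mathbb R^V$ write $z^S=\prod_{v\in S}z_v$. An *instance* is a polynomial $H(z)=\sum_{S\subseteq V}J_Sz^S$ with all $J_S\ge0$. It defines

$$\nu_{H,\lambda}(z)=\lambda^{-|z|}\mathrm e^{H(z)}/Z(H),\qquad z\in\{0,1\}^V.$$

The *load* of $H$ is $\max_v\sum_{S\ni v}J_S$, and its *pair weight* is $\max_{u\ne v}\sum_{S\ni u,v}J_S$. A *restriction* of $H$ sets some variables to $1$. This increases neither quantity.

For a bipartite graph, let $z_v=1$ mean that $v\in L$ is **unoccupied**. Summing over $R$ gives $\mu_L=\nu_{H,\lambda}$ and $Z_G=\lambda^{|L|}Z(H)$, where $H=J\sum_{r\in R}z^{N(r)}$. Its load is at most $\Delta J$.

Let $g(t)=1/(1+\lambda\mathrm e^{-t})$, so $g'=g(1-g)$. Given the other variables, $z_v=1$ with probability $g(\partial_vH(z))$. The measure is log-supermodular, so the FKG inequality gives $\mathrm{Cov}(z_u,z_v)\ge0$.

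We write $\mathsf h$ for binary entropy, and $\nabla_vf=f|_{z_v=1}-f|_{z_v=0}$.

### 5.2 Two cited tools

Say that $\nu$ satisfies $\mathrm{PI}(C)$ if its Glauber dynamics has spectral gap at least $1/(C|V|)$. This implies $\mathrm{Var}f\le C\sum_v\mathbb E(\nabla_vf)^2$ for all $f$.

**Lemma 6** ([CCC+25, Theorem 1.16 and Lemma 1.18], building on [CE22]). Let $H$ have load at most $c$. Suppose that for every $\lambda'\ge\lambda$ and every restriction $H'$, the measure $\nu_{H',\lambda'}$ satisfies $\mathrm{Cov}(z)\preceq\eta(\lambda')\,\mathrm{diag}(\mathbb Ez)$, where $\eta\ge1$. Then $\nu_{H,\lambda}$ satisfies $\mathrm{PI}(C)$ with

$$C=\Big(1+\frac{\mathrm e^c}\lambda\Big)\exp\int_\lambda^\infty\frac{\eta(\lambda')-1}{\lambda'}\,d\lambda'.$$

**Lemma 7** (Bethe lower bound [Ruo12, Corollary 4.2]). Let $H=\sum_vh_vz_v+\sum_{S\in\mathcal E}J_Sz^S$, where all $|S|\ge2$. For each $S\in\mathcal E$, let $\rho_S$ be a distribution on $\{0,1\}^S$ whose coordinates all have mean $q$. Then

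$$\log Z(H)\ge\sum_v\big[\mathsf h(q)+(h_v-\log\lambda)q\big]+\sum_{S\in\mathcal E}\big[J_S\rho_S(\mathbf 1)-\mathrm{KL}(\rho_S\|\mathrm{Ber}(q)^S)\big].$$

## 6 The threshold and the stability of fixpoints

For $\lambda\le\mathrm e^2$, take $k,\theta,w$ from Definition 1 and put $\xi=1/w$. For $\lambda>\mathrm e^2$, put $k=0$ and $\xi=1$. In both cases let

$$\hat q=\frac1{1+\xi},\qquad \hat p=1-\hat q,\qquad\tau=\log\frac\lambda\xi,\qquad \Gamma_k(x)=(1+x)^k\Big[1+x+(1-kx)\log\frac\lambda x\Big].$$

**Lemma 8** (critical mixture).

1. $\Gamma_k(x)\ge c_*$ for all $x>0$, with equality exactly at $x=\xi$. Moreover, $c_*$ is nondecreasing in $\lambda$.
2. There is a polynomial $T(y)=a_ky^k+a_{k+1}y^{k+1}$ with $a_k>0$ and $a_{k+1}\ge0$ such that $T(1)=c_*$, $T(\hat q)=\tau$, and $y(1-y)T'(y)\le1$ on $(0,1)$, with equality exactly at $\hat q$. If $\lambda$ is non-integral, then $a_{k+1}>0$.

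**Lemma 9** (hyperedge inequality). Let $m\ge1$ be an integer and $x_1,\dots,x_n>0$. Put $P=\prod_i(1+x_i)$ and $\chi(x)=mx-1+P(1+x)^{-m}$. Then $\chi>0$ on $[0,\infty)$, and

$$\sum_{i=1}^n\frac{x_i}{\chi(x_i)}\le1.$$

These lemmas are proved below. Their main consequence is the following.

**Corollary 10** (stability). Let $H$ have load at most $c$, and let $q\in(0,1)^V$. Put $x_v=1/q_v-1$, $d_v=q_v(1-q_v)$ and $e_v=|\partial_vH(q)-\log(\lambda/x_v)|$. Then

$$\mathrm{diag}(1/d_v)-\nabla^2H(q)\succeq\mathrm{diag}\Big(\frac{q_v^{k+1}(c_*-c)-(k+1)e_v}{d_v}\Big).$$

*Proof.* Given $\zeta\in\mathbb R^V$, put $b_v=\zeta_v/q_v$, so that $b_v^2/x_v=\zeta_v^2/d_v$. Apply Cauchy–Schwarz and Lemma 9 to each $S$, with $m=k+1$ and $P=1/q^S$:

$$\begin{aligned}\zeta^{\mathsf T}\nabla^2H(q)\zeta&=\sum_SJ_Sq^S\Big[\Big(\sum_{v\in S}b_v\Big)^2-\sum_{v\in S}b_v^2\Big]\\&\le\sum_SJ_Sq^S\sum_{v\in S}\frac{b_v^2}{x_v}\Big[kx_v-1+\frac{q_v^{k+1}}{q^S}\Big]\\&\le\sum_v\frac{\zeta_v^2}{d_v}\big[(kx_v-1)q_v\,\partial_vH(q)+cq_v^{k+1}\big].\end{aligned}$$

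Since $|(kx_v-1)q_v|\le k+1$, the last bracket is at most $1-q_v^{k+1}(\Gamma_k(x_v)-c)+(k+1)e_v$. Now apply Lemma 8. ∎

### 6.1 The critical mixture (Proof of Lemma 8)

For $k=0$ we have $\Gamma_0(x)=1+x-\log x+\log\lambda$, and $T(y)=\log\lambda-2+4y$ has the required properties. Assume $k\ge1$.

Differentiation gives

$$\Gamma_k'(x)=k(k+1)x(1+x)^{k-1}\big[\ell(1/x)-\log\lambda\big],\qquad \ell(u)=\frac{(k+1)^2-(u-k)^2}{k(k+1)}-\log u.$$

The function $\ell$ is strictly decreasing, because $2u(k-u)<k(k+1)$. Also $\ell(w)=\log\lambda$. Hence $\xi$ is the unique minimizer of $\Gamma_k$. Substituting $\tau=\frac{(w+1)(k+1-\theta)}{k(k+1)}$ gives $\Gamma_k(\xi)=c_*$.

On each interval where $k$ is constant, it follows that $dc_*/d\log\lambda=(1+\xi)^k(1-k\xi)\ge0$. As $c_*$ is continuous, it is nondecreasing.

For the second part, put $\sigma_k=1-\theta$ and $\sigma_{k+1}=\theta$. Define $a_j$ by

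$$j\,a_j\,\hat q^{\,j}\hat p=\sigma_j\qquad(j=k,k+1). \tag{2}$$

Since $\hat p=1/(w+1)$,

$$T(\hat q)=(w+1)\Big(\frac{1-\theta}k+\frac\theta{k+1}\Big)=\tau,\qquad T(1)=\hat q^{-k-1}\Big(\frac{w(1-\theta)}k+\frac{(w+1)\theta}{k+1}\Big)=c_*.$$

The function $y(1-y)T'(y)=(1-y)y^k(ka_k+(k+1)a_{k+1}y)$ is strictly log-concave. At $\hat q$ its value is $1$ and its derivative is $\sum_j\sigma_j(j/\hat q-1/\hat p)=0$. ∎

### 6.2 The hyperedge inequality (Proof of Lemma 9)

Positivity follows from $P>1$ and $(1+x)^{-m}\ge1-mx$. Keep $P$ and $\chi$ fixed, and put $F(x)=x/\chi(x)$. Take a maximizer of $\sum_iF(x_i)$ over the compact set

$$\Big\{x\in[0,\infty)^n:\ \prod_i(1+x_i)\le P\Big\},$$

and let $X$ be its largest coordinate. It suffices to show that $\chi(x_j)\ge\chi(X)\ge\sum_ix_i$ for every $j$.

For the second inequality, consider

$$mX-1+(1+X)^{-m}\prod_i(1+y_i)-\sum_iy_i,\qquad y\in[0,X]^n.$$

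This is affine in each $y_i$. At a corner with $j$ coordinates equal to $X$, it equals $(1+X)^{j-m}-1-(j-m)X$, which is nonnegative because $j-m$ is an integer. So it is nonnegative on the whole box, and $\chi(X)\ge\sum_ix_i$.

For the first inequality, suppose a coordinate $x<X$ has $\chi(x)<\chi(X)$. By maximality $F(x)\le F(X)$, since otherwise we could lower $X$ to $x$. Put $y=P(1+X)^{-m}-1$, so that $\chi(X)=mX+y$. Bernoulli's inequality gives

$$\chi(x)\ge mx+y+m\,\frac{1+y}{1+x}\,(X-x).$$

Our supposition therefore forces $x>y$, and so $F(x)>y/\chi(X)=1-mF(X)$. In particular $m(F(x)+F(X))>1$. Together with $F(x)\le F(X)$, this gives

$$F(x)(1-mF(x))\ge F(X)(1-mF(X)).$$

From $(1+x)\chi'=m(m+1)x-m\chi$ we obtain

$$\frac{dF}{d\log(1+x)}=\frac1\chi+(m+1)F(1-mF).$$

This derivative is strictly larger at $x$ than at $X$. Increasing $\log(1+x)$ and decreasing $\log(1+X)$ by the same small amount then increases the objective, a contradiction. ∎

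### 6.3 Comparison with fractional degrees (Proof of Proposition 4)

For $0<x<\lambda$, put $t=\log(\lambda/x)$ and $\Gamma_{\rm f}(x)=t(1+x)^{(1+x)/(xt)}$. Then

$$\frac{x\,t\log(c/t)}{(1+x)\log(1+x)}<1\iff c<\Gamma_{\rm f}(x), \tag{3}$$

and likewise for equality. We have

$$\frac{d\log\Gamma_{\rm f}}{d\log x}=\frac{\log(1+x)}{xt^2}(1+x-t).$$

So $\Gamma_{\rm f}$ is minimized at the point $x_{\rm f}$ where $t=1+x$, and its minimum is $c_{\rm f}$.

Concavity of $y\log(1/y)$ and Lemma 8 give

$$\tau\log(c_*/\tau)\ge\sum_ja_j\hat q^{\,j}\log\hat q^{-j}=\log(1+\xi)/\hat p.$$

By (3), $c_*\ge\Gamma_{\rm f}(\xi)\ge c_{\rm f}$. The first inequality is strict when both $a_j$ are positive, and hence for non-integral $\lambda$. At integral $\lambda$ the two formulas agree.

For $\lambda\le\mathrm e^2$, the two parametrizations of $\lambda$ are decreasing and agree at integers. Thus $1/x_{\rm f}=k+s$ for some $s\in[0,1)$, and

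$$\log\frac{c_*}{c_{\rm f}}\le\log\frac{\Gamma_k(x_{\rm f})}{c_{\rm f}}=\log(1+sx_{\rm f})-s\log(1+x_{\rm f})\le\frac{s(1-s)}{2(k+s)^2}\le\frac1{8k(k+1)}.$$

Finally, expanding the definition of $c_{\rm f}$ as $w\to0$ gives $c_{\rm f}=\log\lambda+o(1)$. ∎

## 7 Hardness above the threshold

Fix $\lambda$ and $c>c_*$ as in Theorem 2, and put $c'=(c+c_*)/2$. Note that $c>c_{\rm f}>2$. Constants in this section may depend on $\lambda,c,\alpha$ unless stated otherwise.

**Lemma 11** (gadget). There is $h_0=h_0(\lambda,c)>0$ such that, for all small rational $\alpha$, there are a field $h\in[h_0,1/2]$, a constant $C\ge1$, and a finite set $\mathcal Q\subset(0,1)$ with minimum $q_-$ and maximum $q_+>q_-$, for which the following holds.

Given $N$ divisible by $(k+1)(k+2)$, a randomized polynomial-time algorithm outputs a family $\mathcal E$ of subsets of $[N]$, no two of which share two vertices. The instance $H=J\sum_{S\in\mathcal E}z^S+h\sum_vz_v$ has load at most $c'$. With probability $1-o(1)$ over $\mathcal E$, the density $Q=|z|/N$ under $\nu_{H,\lambda}$ satisfies:

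1. $\Pr[\mathrm{dist}(Q,\mathcal Q)\ge s]\le N^C\mathrm e^{-Ns^C/C}$ for all $s\in[0,1]$;
2. $P_\pm:=\Pr[|Q-q_\pm|\le N^{-\gamma}]\ge N^{-C}$, where $\gamma=1/(4C)$.

The numbers $h,q_-,q_+$ can be computed within $\delta$ in time $\mathrm{poly}(1/\delta)$.

A tree attached to left vertices *implements* a term if summing out the tree adds that term to $H$, up to an additive constant. The constant is computable by the tree recursion.

**Lemma 12** (implementation). There is an integer $b=b(\lambda)$ such that the following holds whenever $J\le1/(2b+2)$ and $\Delta J\ge2$. Each term below can be implemented with coefficient error $\delta$, by trees of left degree at most $\Delta$ constructed in time $\mathrm{poly}(1/\delta)$.

1. A term $hz_v$ with $h\in[bJ,1]$, using at most $h/J+b$ edges at $v$.
2. A term $J'z_uz_v$ with $J'\ge0$ sufficiently small, using at most one edge at each of $u$ and $v$.

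*Proof of Theorem 2.* Take $\alpha$ small enough for both lemmas, with $bJ\le h_0/2$ and $(b+8)J\le c-c'$.

**Slow mixing.** Choose an interval inside $(q_-,q_+)$ at positive distance from $\mathcal Q$. By Lemma 11, $Q$ lies in it with probability at most $\mathrm e^{-\kappa N}$ for some $\kappa>0$. Each side of it has probability at least $N^{-C}$.

Represent each $S\in\mathcal E$ by a right vertex, and implement $h$ with the constant error $\delta=\kappa/8$. The graph has $\Theta(N)$ vertices, left degree at most $\Delta$, and no four-cycles. Probabilities change by a factor at most $\mathrm e^{2\delta N}$. A step of either dynamics changes $Q$ by at most $1/N$. Hence the conductance is at most $N^C\mathrm e^{-\kappa N/2}$, which proves the second part.

**The source problem.** By [CGG+16], #BIS remains #BIS-hard on graphs of maximum degree $6$. Let $B=((B_1,B_2),E_B)$ be such a graph on $n$ vertices, and let $\epsilon$ be the required accuracy. Take an admissible $N=\Theta((2n/\epsilon)^A)$ for a large constant $A$, and put $K=N^{\gamma/2}$. Generate one gadget, and let $Z_0$ be its partition function.

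**Coupling densities.** Take $m\le2n$ independent copies of this gadget, with densities $Q_i$. Consider a polynomial

$$U=\ell_0+\sum_i\ell_iQ_i+\sum_{i<j}K_{ij}Q_iQ_j,$$

where $|\ell_i|=O(K)$ for $i\ge1$, $0\le K_{ij}=O(K)$, and each index occurs in at most seven nonzero $K_{ij}$. We claim that one oracle call estimates

$$Y(U):=Z_0^m\,\mathbb E\,\mathrm e^{U}$$

within a factor $1\pm\epsilon/(100n)$, with probability at least $0.99$.

Change the field in copy $i$ to $h+\ell_i/N$. For each nonzero $K_{ij}$, join copies $i$ and $j$ by an independent uniform perfect matching. Add the term $(K_{ij}/N)z_uz_v$ for each matched pair.

For a fixed configuration, the added terms sum to $U-\ell_0+X$, where $X$ is a weighted sum of independent centered hypergeometric variables. Hoeffding's bound for sampling without replacement gives $\mathbb E\,\mathrm e^{2X}\le\exp(\sum K_{ij}^2/(2N))$. Since $\mathbb E\,\mathrm e^X\ge1$,

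$$\mathbb E|\mathrm e^X-1|\le(\mathbb E\,\mathrm e^{2X}-1)^{1/2}=O\big(K\sqrt{n/N}\big).$$

Sum over configurations and apply Markov's inequality. With probability at least $0.999$, the new partition function is $\mathrm e^{-\ell_0}Y(U)\big(1+O(K\sqrt{n/N})\big)$.

Now implement the $O(nN)$ fields and pair terms with error $N^{-2}$. Every left degree is at most $\Delta$, since gadget vertices have degree at most $c'/J+b+8$. No two left vertices have two common neighbors. An oracle call on this graph proves the claim.

**Encoding independent sets.** Put $s_i=(Q_i-q_-)/(q_+-q_-)$. Use two copies $i,i'$ for each vertex $i$ of $B$, and define

$$W(s)=\sum_{\substack{ij\in E_B\\ i\in B_1,\ j\in B_2}}s_i(1-s_j)+\sum_{i\in B_1\cup B_2}\big[s_i(1-s_{i'})+s_{i'}(1-s_i)\big].$$

On $[0,1]^{2n}$ every term is nonnegative. The second sum vanishes exactly when $s_i=s_{i'}\in\{0,1\}$ for all $i$. Thus the zeros of $W$ correspond bijectively to the independent sets of $B$, through

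$$\{i\in B_1:s_i=1\}\cup\{j\in B_2:s_j=0\}.$$

First use one copy to obtain estimates $\hat Y_-$ of $Y(-Ks_1)$ and $\hat Y_+$ of $Y(-K(1-s_1))$. Put $\beta=\log(\hat Y_+/\hat Y_-)$. Then obtain an estimate $\hat Y$ of $Y(-KW-\beta\sum_is_i)$, where the sum runs over all $2n$ copies. Output $\hat Y/\hat Y_-^{2n}$.

**The error bounds.** The same three estimates apply to each of the three expectations.

- Outcomes with some $\mathrm{dist}(Q_i,\mathcal Q)>N^{-\gamma}$ contribute at most $2n\,\mathrm e^{-\sqrt N+O(nK)}$.
- In any other outcome, rounding all $Q_i$ to $\mathcal Q$ changes the exponent by $O(nN^{-\gamma/2})$.
- After rounding, the penalty ($s_1$, $1-s_1$ or $W$) is zero or at least a positive constant. Outcomes with positive penalty contribute at most $\mathrm e^{-\Omega(K)+O(n\log N)}$.

For large $A$, the first and third contributions are negligible compared with $N^{-2Cn}$. The first two calls therefore give $\hat Y_\pm=Z_0P_\pm(1\pm\epsilon/(90n))$. In particular $\beta=O(\log N)$, as the third call requires.

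In the third expectation, each zero of $W$ contributes a product of $2n$ factors, each equal to $P_-$ or $P_+\mathrm e^{-\beta}$, up to the rounding error. Hence the output is within a factor $1\pm\epsilon$ of the number of independent sets of $B$. The total success probability exceeds $3/4$. ∎

### 7.1 Coexisting phases (Proof of Lemma 11)

**The limiting free energy.** Let $P$ be the linear combination of $y^k$ and $y^{k+1}$ with $P(\hat q)=-1$ and $P'(\hat q)=1$. Its coefficient of $y^{k+1}$ is $(k+\hat q)/\hat q^{k+1}>0$. So for small $\eta>0$, the polynomial $T+\eta P$ has positive coefficients $a'_k,a'_{k+1}$. Define

$$\Phi(q)=\mathsf h(q)-q\log\lambda+\sum_{j\in\{k,k+1\}}\frac{a'_j\,q^{j+1}}{j+1}.$$

Then $\Phi'=\psi+\eta P$, where $\psi(q)=\log\frac{1-q}{\lambda q}+T(q)$. By Lemma 8, $\psi$ is strictly decreasing and $\psi(\hat q)=\psi'(\hat q)=0$. Thus, for small $\eta$,

$$\Phi''(\hat q)>0,\qquad \Phi'+\eta/2<0\ \text{ on }[\hat q,1),\qquad\Phi'+2\eta>0\ \text{ on }(0,\hat q]. \tag{4}$$

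For the last two inequalities, use $-2<P<-1/2$ near $\hat q$, and the fact that $|\psi|$ is bounded below elsewhere. Fix such an $\eta\le1/4$ with $a'_k+a'_{k+1}+2\eta\le c'$, and put $h_0=\eta/2$.

**The free energy at positive $\alpha$.** Define

$$\Psi_m(q)=\inf_{0<y<1}\big[\log(1+\alpha y^m)+m\,\mathrm{KL}(q\|y)\big]=\max_\rho\big[J\rho(\mathbf 1)-\mathrm{KL}(\rho\|\mathrm{Ber}(q)^m)\big],$$

where $\rho$ ranges over distributions on $\{0,1\}^m$ with all means $q$. The Gibbs variational principle shows that the infimum is at least the maximum. Equality holds for $\rho(z)\propto\mathrm{Ber}(y)^m(z)\,\mathrm e^{J\prod_iz_i}$, with $y$ chosen to give means $q$.

The mean of this exponential family has positive derivative in $y$, so $\Psi_m$ is analytic on $(0,1)$. The two formulas also give $Jq^m\le\Psi_m(q)\le\log(1+\alpha q^m)$. With $D_j=\lfloor a'_j/J\rfloor$, it follows that

$$\Phi_\alpha(q):=\mathsf h(q)-q\log\lambda+\sum_j\frac{D_j}{j+1}\Psi_{j+1}(q)$$

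converges uniformly to $\Phi$ as $\alpha\to0$.

Let $\phi_-(h)$ and $\phi_+(h)$ be the maxima of $\Phi_\alpha(q)+hq$ over $q\le\hat q$ and $q\ge\hat q$, respectively. By (4), for small $\alpha$ their difference changes sign on $[\eta/2,2\eta]$. Choose $h$ in this interval where they are equal. Let $\phi$ be the common value and $\mathcal Q$ the set of maximizers.

For small $\alpha$, the graph of $\Phi_\alpha$ lies strictly below one of its chords at $\hat q$. So $\hat q\notin\mathcal Q$, and $\mathcal Q$ has points on both sides of $\hat q$. It also avoids neighborhoods of $0$ and $1$, because $\Phi'$ tends to $+\infty$ and $-\infty$ there. By analyticity, $\mathcal Q$ is finite, and for some $C_1$,

$$\Phi_\alpha(q)+hq\le\phi-\mathrm{dist}(q,\mathcal Q)^{C_1}/C_1. \tag{5}$$

Near $h$, the function $\phi_+-\phi_-$ has slope bounded below by a positive constant. This and (5) allow a grid search within fixed rational intervals to find $h$ and $q_\pm$ within $\delta$, in time $\mathrm{poly}(1/\delta)$.

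**The random construction.** For $j=k,k+1$, take $D_j$ independent uniform partitions of $[N]$ into blocks of size $j+1$. Delete every block that shares two vertices with another. Let $\mathcal E$ consist of the remaining blocks, with singletons counted with multiplicity. The expected number of deletions is $O(1)$, so with probability $1-o(1)$ there are at most $\log N$.

Fix $z$ of density $Q$, and consider one partition into blocks of size $m$. Independent $\mathrm{Ber}(y)$ bits have density $Q$ with probability at least $\mathrm e^{-N\mathrm{KL}(Q\|y)}/(N+1)$. Conditioned on this event, they form a uniform rearrangement of $z$. Optimizing over $y$ gives

$$\mathbb E\exp\Big(J\sum_{\text{blocks }S}z^S\Big)\le(N+1)\,\mathrm e^{N\Psi_m(Q)/m}.$$

Let $Z_Q$ be the total weight of configurations of density $Q$. Deletions only decrease it. By Markov's inequality, with probability $1-o(1)$,

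$$Z_Q\le N^{O(1)}\mathrm e^{N(\Phi_\alpha(Q)+hQ)}\quad\text{for all }Q. \tag{6}$$

Write $Z[h']$ for the partition function with field $h'$. Each deletion costs at most $J$ in Lemma 7, so

$$Z[h']\ge N^{-J}\mathrm e^{N(\Phi_\alpha(q)+h'q)}\quad\text{for all }q\in(0,1),\ h'\ge0. \tag{7}$$

The first item of the lemma follows from (5)–(7).

For the second, fix $\delta>0$ smaller than half of every gap in $\mathcal Q$. Take $h'=h+u/N$, where $u=C_2\log N$ and $C_2$ is large. By (7), $Z[h']\ge N^{-J}\mathrm e^{N\phi+uq_+}$. By (6), densities below $q_+-\delta$ contribute at most half of this lower bound. Returning to the field $h$, the densities at least $q_+-\delta$ have weight at least $\frac12N^{-J}\mathrm e^{N\phi-u}$.

By (6) they therefore have probability $N^{-O(1)}$. By the first item, almost all of this probability lies within $N^{-\gamma}$ of $q_+$. The argument for $q_-$ uses $h'=h-u/N$. Enlarging $C$ preserves both items. ∎

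### 7.2 Fields and weak interactions (Proof of Lemma 12)

A right leaf at $v$ implements the field $J$. A right neighbor of $v$ whose only other neighbor carries the field $t$ implements $f(t)=\log(1+\alpha g(t))$. We have $f\le J$ and $Jg'/2\le f'\le J$. Set $b=\lceil4/\min_{[0,1]}g'\rceil$, so that $bf(1)-bf(1/2)\ge J$.

Every $h\in[bJ,1]$ can then be written as $iJ+bf(t)$, with an integer $i\ge0$ and $t\in[1/2,1]\subseteq[bJ,1]$. Use $i$ leaves and $b$ branches, and implement $t$ recursively in each branch. Errors contract by $bJ\le1/2$ per level. Depth $O(\log(1/\delta))$ therefore suffices, and the size is $\mathrm{poly}(1/\delta)$. Internal left degrees are at most $1/J+b+1\le\Delta$.

For the second item we may assume $J'\ge\delta$. Join one right vertex to $u$, to $v$, and to $l$ new left vertices, each carrying the field $t$. This implements $\log(1+\alpha g(t)^l)\,z_uz_v$. As $t$ ranges over $[1/2,1]$, the value $-\log g(t)$ covers a nondegenerate interval of positive numbers. Its integer multiples cover a half-line. So every small $J'$ is attained with $l=O(\log(1/\delta))$. Implement each $t$ with error $\delta/l$ by the first item. ∎

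## 8 Rapid mixing below the threshold

We need two covariance bounds. The first holds for all instances.

**Lemma 13.** Suppose $c<2+\log\lambda$ or $c<c_{\rm f}(\lambda)$. There is $A=A(\lambda,c)$ such that, for all $\lambda'\ge\lambda$ and all $H$ of load at most $c$, the measure $\nu_{H,\lambda'}$ satisfies $\mathrm{Cov}(z)\preceq(1+A/\lambda')\,\mathrm{diag}(\mathbb Ez)$.

**Lemma 14.** Let $c<c_*(\lambda)$ and $\Lambda=\max\{\lambda,\mathrm e^c\}$. There is $K=K(\lambda,c)\ge1$ such that for every $C$ there is $\varepsilon>0$ with the following property. Suppose $\lambda'\in[\lambda,\Lambda]$, the instance $H$ has load at most $c$ and pair weight at most $\varepsilon$, and $\nu_{H,\lambda'}$ satisfies $\mathrm{PI}(C)$. Then $\|\mathrm{Cov}(z)\|\le K$.

*Proof of Theorem 3.* Under (b), the spectral gap follows from Lemmas 13 and 6.

Under (a), the instance $H$ of $G$ has pair weight at most $\varepsilon$. For $s\in[0,1]$, let $\kappa(s)$ be the maximum of $\|\mathrm{Cov}(\nu_{sH',\lambda'})\|$ over restrictions $H'$ of $H$ and $\lambda'\in[\lambda,\Lambda]$. This function is continuous, and $\kappa(0)\le1/4$.

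Suppose $\kappa(s)\le2K$. All means in these measures are at least $1/(1+\Lambda)$. So Lemma 6 applies with $\eta=2K(1+\Lambda)$ on $[\lambda,\Lambda]$, and with $\eta=1+A(\Lambda,c)/\lambda'$ beyond $\Lambda$ by Lemma 13. Thus all these measures satisfy $\mathrm{PI}(C)$ for some $C=C(\lambda,c)$. Choosing $\varepsilon$ from Lemma 14 for this $C$ gives $\kappa(s)\le K$.

Hence $\kappa$ takes no value in $(K,2K]$. By continuity $\kappa(1)\le K$, and $\mu_L$ satisfies $\mathrm{PI}(C)$.

Every configuration has probability at least $\mathrm e^{-O(|L|)}$, so the mixing time is $O(|L|^2)$. Finally, $Z_G=(1+\alpha)^{|R|}/\nu_{H,\lambda}(\mathbf 1)$. The denominator is a product of marginals of restrictions, each at least $1/(1+\lambda)$. Estimating them by sampling gives an FPRAS. ∎

### 8.1 Contraction on all graphs (Proof of Lemma 13)

Let $x_v=\Pr[z_v=0]/\Pr[z_v=1]$, and define the total influence

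$$I_v=\frac{\partial\log x_v}{\partial\log\lambda}=\sum_u\frac{\mathrm{Cov}(z_u,z_v)}{\mathrm{Var}\,z_v}.$$

Covariances are nonnegative, so $\mathrm{Cov}(z)\preceq(\max_vI_v)\,\mathrm{diag}(\mathbb Ez)$.

For $s\in[0,1]$, the instance $H_s=H|_{z_v=s}$ on $V\setminus\{v\}$ has load at most $c$. Since $x_v=\lambda Z(H_0)/Z(H_1)$,

$$t:=\log\frac\lambda{x_v}=\int_0^1\sum_{S\ni v}J_S\,y_{S,s}\,ds\in[0,c],\qquad y_{S,s}=\mathbb E_{H_s}z^{S\setminus\{v\}}.$$

By successive conditioning, $y_{S,s}=\prod_j(1+x_j)^{-1}$, where each $x_j$ is a marginal ratio in a restriction of $H_s$. Let $I_j$ be the corresponding total influence. Differentiating gives

$$I_v=1+\int_0^1\sum_{S\ni v}J_S\,y_{S,s}\sum_j\frac{x_j}{1+x_j}I_j\,ds. \tag{8}$$

We use one of two pairs of functions:

$$(\omega(x),\varphi(t))=(x,\ c-t)\qquad\text{or}\qquad(\log(1+x),\ t\log(c/t)).$$

For either pair,

$$\int_0^1\sum_{S\ni v}J_S\,y_{S,s}\sum_j\omega(x_j)\,ds\le\varphi(t).$$

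For the first, this follows from $\sum_jx_j\le1/y_{S,s}-1$. For the second, it is Jensen's inequality for $y\log(1/y)$.

The function $r(x)=x/((1+x)\omega(x))$ is decreasing and at most $1$. Put

$$r_0=r(\lambda\mathrm e^{-c}),\qquad\kappa=\max_{0\le t\le c}r(\lambda\mathrm e^{-t})\varphi(t).$$

If $c<2+\log\lambda$, the first pair has $\kappa<1$, since $c-t<2+\log x\le1+x$ for $x=\lambda\mathrm e^{-t}$. If $c<c_{\rm f}$, the second pair has $\kappa<1$ by (3).

We claim that $r(x_v)I_v\le r_0/(1-\kappa)$, by induction on $|V|$. The induction hypothesis and (8) give $I_v\le1+r_0\varphi(t)/(1-\kappa)$. Multiplying by $r(x_v)$ closes the induction. In particular, $I_v\le1+cr_0/(1-\kappa)$.

Increasing $\lambda$ does not increase $\kappa$, so $I_v$ is bounded uniformly over $\lambda'\ge\lambda$. For $\lambda'\ge\mathrm e^c$ the first pair applies, and it has $r_0\le\mathrm e^c/\lambda'$. ∎

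### 8.2 From a Poincaré inequality to covariance (Proof of Lemma 14)

Here $g$ is defined with $\lambda'$, and $O(\cdot)$ hides dependence on $\lambda,c,C$ only. Put

$$\pi_v=g(\partial_vH(z)),\quad q_v=\mathbb Ez_v=\mathbb E\pi_v,\quad d_v=q_v(1-q_v),\quad D=\mathrm{diag}(d_v),\quad M=\mathbb E\nabla^2H(z).$$

Each $\pi_v$ lies in $[1/(1+\Lambda),r]$, where $r=1/(1+\lambda\mathrm e^{-c})<1$. Hence $\mathbb Ez^S\le r^{|S|}$. This decay absorbs every polynomial factor in $|S|$ below.

**The marginals are an approximate fixpoint.** We have $0\le\nabla_u\pi_v\le\partial_{uv}H\le\varepsilon$, and

$$\sum_u\mathbb E\,\partial_{uv}H\le\sum_{S\ni v}J_S|S|r^{|S|-2}=O(1).$$

So $\mathrm{PI}(C)$ gives $\mathrm{Var}\,\pi_v=O(\varepsilon)$.

For $v\notin S$ we have $\mathbb Ez_vz^S=\mathbb E\pi_vz^S$. By induction, $|\mathbb Ez^S-q^S|=O(|S|\varepsilon^{1/2})$. This difference is also at most $r^{|S|}$, so it is $O(\varepsilon^{1/4}|S|^{1/2}r^{|S|/2})$. Summing over $S\ni v$, and bounding the norm of a symmetric matrix by its absolute row sums, we get

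$$|\mathbb E\,\partial_vH-\partial_vH(q)|=O(\varepsilon^{1/4}),\qquad\|M-\nabla^2H(q)\|=O(\varepsilon^{1/4}).$$

Also $\partial_vH(z)=g^{-1}(\pi_v)$, and $g^{-1}$ is Lipschitz on $[1/(1+\Lambda),r]$. Since $g^{-1}(q_v)=\log(\lambda'/x_v)$, the errors $e_v$ in Corollary 10 are $O(\varepsilon^{1/4})$.

Apply that corollary at $\lambda'$, using $k(\lambda')\le k(\lambda)$, $c_*(\lambda')\ge c_*(\lambda)$ and $1/d_v\ge4$. For small $\varepsilon$,

$$D^{-1}-M\succeq\delta I,\qquad\delta=(1+\Lambda)^{-k(\lambda)-1}(c_*(\lambda)-c).$$

The $d_v$ are bounded below in terms of $\lambda$ and $c$. Since $I-MD=(D^{-1}-M)D$, we conclude that

$$\|(I-MD)^{-1}\|\le K \tag{9}$$

for some $K\ge1$ that does not depend on $C$.

**The conditional means are almost linear.** For $b\in\mathbb R^V$, let $\Xi=\sum_vb_v\pi_v-(MDb)\cdot z$. We claim that

$$\mathrm{Var}\,\Xi=O(\varepsilon^{1/2})\|b\|^2. \tag{10}$$

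Put $W_u=\sum_vb_vd_v\,\partial_{uv}H(z)$. Then

$$\nabla_u\Xi=(W_u-\mathbb EW_u)+\sum_vb_v\big(\nabla_u\pi_v-d_v\,\partial_{uv}H\big). \tag{11}$$

Let $b_S$ be the restriction of $b$ to $S$. For $u'\ne u$, the triangle inequality and Cauchy–Schwarz give

$$\|\nabla_{u'}W_u\|_{L^2}^2\le\Big(\sum_{S\ni u,u'}J_S\,r^{(|S|-3)/2}|S|^{1/2}\|b_S\|\Big)^2\le\varepsilon\sum_{S\ni u,u'}J_S\,r^{|S|-3}|S|\,\|b_S\|^2.$$

As $\nabla_uW_u=0$, summing over $u,u'$ and applying $\mathrm{PI}(C)$ yields $\sum_u\mathrm{Var}\,W_u=O(\varepsilon)\|b\|^2$.

For the second term of (11), we use $g'(\partial_vH)=\pi_v(1-\pi_v)$ and $|g''|\le1$. These give

$$|\nabla_u\pi_v-d_v\,\partial_{uv}H|\le(\varepsilon+|\pi_v-q_v|)\,\partial_{uv}H.$$

We have $\|\pi_v-q_v\|_{L^4}=O(\varepsilon^{1/4})$. By Hölder's inequality, the right side has $L^2$ norm $O(\varepsilon^{1/4})N_{uv}$, where

$$N_{uv}=\sum_{S\ni u,v}J_S\,r^{(|S|-2)/4}\quad(u\ne v),\qquad N_{vv}=0.$$

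The matrix $N$ is symmetric with row sums $O(1)$. So the squared $L^2$ norms of the second term of (11) sum over $u$ to $O(\varepsilon^{1/2})\|b\|^2$. Applying $\mathrm{PI}(C)$ to $\Xi$ proves (10).

**The covariance bound.** Let $a$ be a unit vector and $b=(I-MD)^{-1}a$. Then

$$a\cdot z=\sum_vb_v(z_v-\pi_v)+\Xi.$$

Conditioning on all variables except $z_v$ shows that $\mathrm{Cov}(z_u,z_v-\pi_v)$ is zero for $u\ne v$ and lies in $[0,1/4]$ for $u=v$. Also $\mathrm{Var}(a\cdot z)\le C$ by $\mathrm{PI}(C)$. Taking the covariance of the last display with $a\cdot z$, and using (9) and (10), we obtain

$$\mathrm{Var}(a\cdot z)\le\frac{\|b\|}4+\sqrt{C\,\mathrm{Var}\,\Xi}\le\Big(\frac14+O(\varepsilon^{1/4})\Big)K\le K$$

for small $\varepsilon$. ∎

## 9 Uniqueness on trees (Proof of Theorem 5)

In a rooted tree, a left vertex $v$ is unoccupied in its own subtree with probability $g(t_v)$, where

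$$t_v=\sum_{r\text{ child of }v}\log\Big(1+\alpha\prod_{u\text{ child of }r}g(t_u)\Big).$$

This recursion is increasing in every variable. The two extreme boundary conditions correspond to $t=\pm\infty$.

### 9.1 Biregular trees

On a non-unique biregular tree with branching numbers $d$ and $j$, the map $f(t)=d\log(1+\alpha g(t)^j)$ has several fixpoints. At one of them $f'\ge1$.

If the first part of the theorem fails, there is a sequence of such fixpoints with $\alpha\to0$ and $\limsup dJ\le c_*$. Since $t\le dJ$, the value $g(t)$ stays away from $1$. The bound $1\le f'(t)\le d\alpha\,j\,g(t)^j$ then shows that $j$ is bounded.

Pass to a limit with $dJ\to c'\le c_*$. With $q=g(t)$ and $x=\lambda\mathrm e^{-t}$, we obtain $t=c'q^j$ and $qt\,jx\ge1$. Bernoulli's inequality gives $jx\le kx-1+q^{k-j}$, strictly unless $j\in\{k,k+1\}$. Therefore

$$1\le qt\,jx\le qt(kx-1)+c'q^{k+1}=1-q^{k+1}(\Gamma_k(x)-c')\le1.$$

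Equality forces $x=\xi$, $j\in\{k,k+1\}$ and $j\tau\hat p=1$. But by Lemma 8, $1=\hat p\sum_iia_i\hat q^{\,i}$ lies strictly between $k\tau\hat p$ and $(k+1)\tau\hat p$, because both $a_i$ are positive. This is a contradiction. ∎

### 9.2 An irregular tree

Now $k\ge1$ and $0<\theta<1$. The indices $i,j$ range over $\{k,k+1\}$, and we write $y_j(t)=g(t)^j$. For $\mathbf t=(t_k,t_{k+1})$ near $(\tau,\tau)$ and $c$ near $c_*$, define $a_{ij}$ by

$$\sum_ja_{ij}=c,\qquad\sum_ja_{ij}\,y_j(t_j)=t_i.$$

The solution is smooth and positive, and $a_{ij}=a_j$ at the base point. The map $\mathcal F_i(\mathbf s)=\sum_ja_{ij}y_j(s_j)$ fixes $\mathbf t$, with Jacobian $(a_{ij}y_j'(t_j))$.

By (2), this Jacobian is $\mathbf 1\sigma^{\mathsf T}$ at the base point. Its Perron root is $1$, with left eigenvector $\sigma$ and right eigenvector $\mathbf 1$. Differentiate the defining equations with respect to $t_{k+1}$:

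$$\sum_j\dot a_{ij}=0,\qquad\sum_j\dot a_{ij}\hat q^{\,j}=\mathbf 1[i=k+1]-\theta.$$

Averaging over $i$ with weights $\sigma_i$ shows that $\sum_i\sigma_i\dot a_{ij}=0$ for both $j$. So the derivative of the Perron root is

$$a_{k+1}y_{k+1}''(\tau)=\theta\big((k+1)\hat p-\hat q\big)=\theta(1-\theta)\hat p>0.$$

Increase $t_{k+1}$ slightly, and then take $c$ slightly below $c_*$, so that the Perron root exceeds $1$. Moving a short distance from $\mathbf t$ along the positive eigenvector gives $\mathbf t^-<\mathbf t^+$ with

$$\mathcal F(\mathbf t^-)<\mathbf t^-,\qquad\mathcal F(\mathbf t^+)>\mathbf t^+ \tag{12}$$

in both coordinates.

Build a tree with two types on each side. A left vertex of type $i$ has $\lfloor a_{ij}/J\rfloor-1$ right children of type $j$. A right vertex of type $j$ has $j$ left children, all of type $j$. The left degrees are at most $c/J$.

As $\alpha\to0$, the recursion of this tree converges to $\mathcal F$, so it also satisfies (12) for small $\alpha$. By monotonicity, its iterates from $+\infty$ stay above $\mathbf t^+$, and its iterates from $-\infty$ stay below $\mathbf t^-$. The two boundary conditions therefore give different Gibbs measures. ∎

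## References

- [Bol76] B. Bollobás. On complete subgraphs of different orders. *Math. Proc. Cambridge Philos. Soc.*, 1976.
- [CCC+25] X. Chen, Z. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. FOCS 2025. arXiv:2504.03406.
- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
- [CF25] X. Chen, W. Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. RANDOM 2025.
- [CGG+16] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. *JCSS*, 2016.
- [CLY23] X. Chen, J. Liu, Y. Yin. Uniqueness and rapid mixing in the bipartite hardcore model. FOCS 2023. arXiv:2305.00186.
- [CYYZ24] X. Chen, X. Yang, Y. Yin, X. Zhang. Spectral independence beyond total influence on trees and related graphs. arXiv, 2024.
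- [DFJ02] M. Dyer, A. Frieze, M. Jerrum. On counting independent sets in sparse graphs. *SIAM J. Comput.*, 2002.
- [DGGJ04] M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 2004.
- [EHŠVY19] C. Efthymiou, T. Hayes, D. Štefankovič, E. Vigoda, Y. Yin. Convergence of MCMC and loopy BP in the tree uniqueness region for the hard-core model. *SIAM J. Comput.*, 2019.
- [FY25] W. Feng, M. Yang. Rapid mixing of Glauber dynamics for monotone systems via entropic independence. arXiv:2507.11031.
- [GJ12] L. A. Goldberg, M. Jerrum. Approximating the partition function of the ferromagnetic Potts model. *JACM*, 2012.
- [GL18] H. Guo, P. Lu. Uniqueness, spatial mixing, and approximation for ferromagnetic 2-spin systems. *ACM ToCT*, 2018.
- [KOT26] N. Kocurek, S. Oveis Gharan, D. Tjowasi. Sampling from the hardcore model on random regular bipartite graphs above the uniqueness threshold. arXiv:2604.21847.
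- [LL15] J. Liu, P. Lu. FPTAS for #BIS with degree bounds on one side. STOC 2015.
- [LLZ14] J. Liu, P. Lu, C. Zhang. The complexity of ferromagnetic two-spin systems with external fields. RANDOM 2014.
- [LY26] J. Liu, Y. Yin. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.
- [MP23] M. Michelen, W. Perkins. Analyticity for classical gasses via recursion. *Comm. Math. Phys.*, 2023.
- [NP26] I. Narang, W. Perkins. The hard-core model on bipartite spectral expanders: counting and sampling at all fugacities. arXiv:2608.03848.
- [Ruo12] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. NIPS 2012. arXiv:1202.6035.
- [Sly10] A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
- [Wei06] D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.
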